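# Additive Costs for Partial Realization in Selective Credibility-Limited Belief Update

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selective credibility-limited (SCL) belief update allows an unrealizable epistemic input to be accepted in part, but its postulates do not say which part. We characterize the criteria that can settle this question without violating reasoning by cases. A criterion declares that certain worlds realize more of an input than others. We assume that it applies to arbitrarily many items of finitely many sorts, treats items of the same sort alike, prefers the requested state of a single item to any other, and disregards independent requirements that both worlds satisfy or on whose items they agree. It need not be transitive or complete. We prove that such a criterion can be respected, under every credibility restriction, by a consistency-preserving SCL update operator satisfying disjunctive overlap if and only if each of its comparisons strictly reduces one fixed additive cost. Costs lie in a totally ordered abelian group, and integers suffice for finitely generated criteria. Every other criterion fails on almost every credible set of $n$ worlds over $n$ items of each sort. In particular, one cannot always realize a maximal set of the input's independent components, or of its prime implicates, while reasoning by cases. Among criteria that treat all literals alike, Hamming distance gives the greatest admissible one. We also characterize additive cost minimization by five qualitative postulates that relate different signatures.

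***Keywords:*** Belief Update, Selective Acceptance, Partial Realization, Additive Representation, Partial-Satisfaction Planning

## 1 Introduction

An agent who learns that the world has changed must adjust its beliefs accordingly. The standard account of this process is the belief update of Katsuno and Mendelzon (KM) [13], in which each initially possible world is replaced by its most plausible successors satisfying the epistemic input. Fermé *et al.* [8] take into account that some transitions are impossible, by giving each source world a set of credible successors. If none of these satisfies the input, their credibility-limited (CL) operators discard the source world, while their consistent (CCL) operators leave it unchanged.

Aravanis and Koutras [1] observe that neither response suits a compound instruction. A robot told to put a cup on a table and fill it should still move the cup if it is broken. Their *selective credibility-limited* (SCL) belief update therefore replaces the input, at each source world, by a weaker proxy, following the method of selective revision [7].

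The SCL framework permits the intended outcome, but it equally permits every other credible outcome (Proposition 5). Hence, the question that motivates it remains open: *which part of an unrealizable input should be realized?* Logic suggests qualitative answers, such as realizing a maximal set of the input's independent components. Partial-satisfaction planning gives a numerical answer, in which goals carry utilities that are added up [19]. Aravanis and Koutras note the affinity with planning, but distinguish the selection of a logical consequence from the optimization of objectives.

The present article shows that a single rationality postulate ties the two together. The postulate is *disjunctive overlap*, or reasoning by cases: whatever is believed after an update by $\varphi$, and also after an update by $\psi$, is believed after an update by $\varphi\vee\psi$. It holds for all KM, CL, and CCL operators. We consider *criteria*, that is, collections of comparisons "$s$ realizes more of $\varphi$ than $r$" that obey three qualitative conditions. A criterion is *coherent* if, under every credibility restriction, some consistency-preserving SCL operator satisfies disjunctive overlap and never selects a world when a better one is credible.

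Our contributions are as follows. First, we prove that a criterion is coherent exactly when costs can be attached to elementary failures so that each of its comparisons strictly reduces the total cost (Theorem 15). If no such costs exist, then almost every credible set of a suitable size admits an input for which *every* credible outcome is excluded by some division into cases. Second, we determine the maximal coherent criteria, and show that Hamming distance gives the only maximal one that treats all literals alike. In that setting, we also determine which kinds of independent components can be realized maximally. Third, we show that deciding the coherence of a finitely generated criterion is NP-complete. Finally, we derive an axiomatic characterization of additive cost minimization (Theorem 20).

Two points delimit these results. A criterion must apply to signatures containing arbitrarily many interchangeable items, such as many cups. Moreover, Theorem 15 constrains the criteria that can always be respected. It does not assert that each individual operator satisfying disjunctive overlap minimizes an additive cost.

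**Roadmap.** Section 2 discusses earlier work, and Section 3 fixes notation and proves a geometric lemma. Section 4 recalls SCL belief update. Section 5 introduces criteria, and Section 6 characterizes the coherent ones. Section 7 treats special classes of criteria, and Section 8 gives the axiomatic characterization. The last section lists open questions.

## 2 Related Work

Qualitative notions of a part of a proposition have several sources. Parikh [16] proves that a theory has a unique finest splitting into components with disjoint vocabularies. Schurz and Weingartner [17] compare theories through their relevant consequences, which are close to prime implicates. Zhou, van der Torre, and Zhang [22] study partial goal satisfaction through partial implication. Each of these works develops particular notions. We ask which notions can be combined with reasoning by cases.

The operators that establish the easy direction of our theorem use a familiar construction. Weakening a sentence by dilation until it becomes compatible with a constraint goes back to Dalal [4], and general distances were studied by Lehmann, Magidor, and Schlechta [15]. Their characterizations use loop conditions of unbounded length. Extending work of Schlechta, Ben-Naim [2] shows that distance operators have no characterization by finitely many universally quantified conditions.

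Closer to our results, Haret [12] characterizes Dalal's operator using revision postulates, invariance under renaming and negating atoms, and two further postulates. Gabbay and Schlechta [9] show that Hamming distances make revision factorize over disjoint vocabularies, and ask about the converse. These works assume a distance, or postulates that supply a ranking of worlds. Theorem 15 assumes neither. Its operators need have no symmetry, and may be chosen independently for different credible sets.

Deriving additive scales from qualitative comparisons is classical in measurement theory [14, 18], and obtaining additivity from arbitrarily many interchangeable individuals is classical in social choice [21]. There, each comparison is a linear inequality, and a separation theorem supplies the weights. Here, a comparison involves a minimum over the worlds of the input, so the admissible weights need not form a convex set. Lemma 2 handles this difficulty. It is similar in spirit to the geometric criteria for stable configurations of monotone cellular automata [20, 3]. Our generic credible sets are modelled on the extension properties of random structures [5].

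## 3 Formal Prelude

We use classical propositional logic over finite signatures. The set of worlds of a sentence $\varphi$, or of a belief set $K$, is written $[\varphi]$ or $[K]$. The complete theory of a world $w$ is $Cn(w)$, and $K+\varphi=Cn(K\cup\{\varphi\})$. For a set $A$ of worlds, $\gamma_A$ is a sentence with $[\gamma_A]=A$. We often identify an input with its set of worlds.

Fix a finite non-empty set $T$ of *sorts*. Each sort $\tau$ has a finite non-empty set of attributes and a countably infinite supply of *items*. The truth assignments to its attributes form the set $S_\tau$ of *states*. A *domain* is a finite non-empty set $O$ of items. Its signature has one atom for each item and each attribute of that item. Thus, a world $x\in\mathbb M_O$ assigns a state $x(o)$ to every $o\in O$.

If every sort has one attribute, then items are simply atoms. Every finite signature arises in this way, with a separate sort for each atom if desired. At the other extreme, an item may be a complete copy of some scenario.

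We write $x_B$ for the restriction of $x$ to $B\subseteq O$. Worlds $x,x'$ over disjoint domains combine into a world $xx'$. The product $A\times A'$ then represents the conjunction of two inputs about different items. Factors indexed by an empty set of items are omitted.

A *mismatch type* is a triple $(\tau,\alpha,\beta)$ with distinct $\alpha,\beta\in S_\tau$. It records that state $\alpha$ was requested and state $\beta$ obtained. Let $\Theta$ be the finite set of mismatch types. The *profile* $\pi(x,r)\in\mathbb N^\Theta$ counts, for each $(\tau,\alpha,\beta)$, the items $o$ of sort $\tau$ with $x(o)=\alpha$ and $r(o)=\beta$. Profiles are compared coordinatewise, $\|u\|$ is the sum of the coordinates of $u$, and $\mathbf 1_\theta$ is the unit vector at $\theta$.

**Definition 1 (Cost Assignment).** A cost assignment is a map $\kappa$ from $\Theta$ to the strictly positive elements of a totally ordered abelian group. For worlds $x,r$ and a non-empty set $A$ of worlds, put
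$$\kappa(x,r)=\sum_{\theta\in\Theta}\pi(x,r)_\theta\,\kappa(\theta),\qquad \kappa(A,r)=\min_{x\in A}\kappa(x,r).$$

Ordered groups accommodate both real weights and lexicographic priorities. The definition immediately gives that $\kappa(A,r)=0$ iff $r\in A$, and that
$$\kappa(A\cup B,r)=\min\{\kappa(A,r),\kappa(B,r)\},\qquad \kappa(A\times A',rr')=\kappa(A,r)+\kappa(A',r').\tag{1}$$

We close the section with the geometric fact needed in Subsection 6.3.

**Lemma 2.** *Let $\mathcal D$ be a finite family of finite subsets of $\mathbb Z^\Theta$. Suppose that, for every $\lambda\in\mathbb R^\Theta$, some $D\in\mathcal D$ satisfies $\langle\lambda,g\rangle\ge0$ for all $g\in D$. Then there is a finite non-empty $W\subseteq\mathbb Z^\Theta$ such that, for every $u\in W$, some $D\in\mathcal D$ satisfies $u+D\subseteq W$.*

*Proof.* List the members of $\bigcup\mathcal D$ as $g_1,\dots,g_N$. Let $W$ consist of the integer points of the zonotope
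$$\Big\{\sum_i\mu_ig_i:\ \mu\in[0,1]^N\Big\}.$$
Then $W$ is finite and contains $0$.

Fix $u\in W$. Its representations $\mu$ form a compact set, so we may choose one that minimizes $\sum_i\mu_i$. Let $I=\{i:\mu_i>0\}$. The origin is not in the convex hull of $\{g_i:i\in I\}$. Otherwise, subtracting a small multiple of the corresponding convex coefficients from $\mu$ would give a representation of $u$ with a smaller sum.

By separation, there is therefore a $\lambda$ with $\langle\lambda,g_i\rangle<0$ for all $i\in I$; if $I$ is empty, any $\lambda$ will do. Choose $D$ for this $\lambda$. Every $g_i\in D$ has $i\notin I$, and hence $\mu_i=0$. Raising $\mu_i$ to $1$ shows that $u+g_i\in W$. ∎

## 4 Selective Credibility-Limited Belief Update

In this section, we recall the framework of [1], and explain why we supplement it with disjunctive overlap.

### 4.1 The SCL Approach

A *credible faithful assignment* [8] gives each world $w$ a set $C_w$ of worlds containing $w$, together with a partial preorder $\preceq_w$ on $C_w$ in which $w$ lies strictly below every other member. A transformation function $f_w$ maps sentences to sentences. The following properties are considered in [1].

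- **(F1)** $\varphi\models f_w(\varphi)$.
- **(F2)** If $\varphi\equiv\psi$, then $f_w(\varphi)\equiv f_w(\psi)$.
- **(F3)** $f_w(f_w(\varphi))\equiv f_w(\varphi)$.
- **(F4)** If $[\varphi]\cap C_w\ne\varnothing$, then $f_w(\varphi)\equiv\varphi$.
- **(F5)** If $[\varphi]\neq\varnothing$, then $[f_w(\varphi)]\cap C_w\ne\varnothing$.
- **(F6)** No set $B$ with $[\varphi]\subseteq B\subsetneq[f_w(\varphi)]$ meets $C_w$.

**Definition 3 (SCL Update Operator, [1]).** An SCL update operator based on the assignment $w\mapsto(C_w,\preceq_w)$ is an operator $\diamond$ given by
$$[K\diamond\varphi]=\bigcup_{w\in[K]}\min\big([f_w(\varphi)]\cap C_w,\preceq_w\big),$$
where the functions $f_w$ satisfy (F1)–(F4). It is *consistency-preserving* if they can be chosen to satisfy (F5) as well, and *maximal consistency-preserving* if they can be chosen to satisfy (F5) and (F6).

We write $c_w(A)=[Cn(w)\diamond\gamma_A]$ for the successors of $w$ under the input $A$. For a consistency-preserving operator and a non-empty $A$, this is a non-empty subset of $C_w$.

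**Example 4 (Cup Scenario, [8, 1]).** The atoms $t,e,b$ state that a cup is on the table, empty, and broken. From $w=\bar teb$, the credible worlds are $\bar teb$ and $teb$. The input $t\wedge\neg e$ is not credible, and its intended partial realization is $teb$.

The SCL postulates do not single out this outcome. Nor does it help to restore the KM postulate
$$(K\diamond6)\qquad K\diamond(\varphi\wedge\psi)\subseteq(K\diamond\varphi)+\psi,$$
which is retained in [1] only when $\varphi\in K\diamond\varphi$.

**Proposition 5.** *Fix a credible faithful assignment.*

*(i) For each $w$ and each non-empty $A$ disjoint from $C_w$, choose any $h_w(A)\in C_w$. Some maximal consistency-preserving SCL update operator has $c_w(A)=\{h_w(A)\}$ in all these cases.*

*(ii) If a consistency-preserving SCL update operator satisfies $(K\diamond6)$, then, for each $w$, one and the same world belongs to $c_w(A)$ for all non-empty $A$ disjoint from $C_w$.*

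*Proof.* For (i), give each such input $A$ the proxy $A\cup\{h_w(A)\}$, and leave all other inputs unchanged. Each altered proxy is credible and adds a single world, so (F1)–(F6) hold.

For (ii), let $X$ be the complement of $C_w$, which we may assume to be non-empty, and take $r\in c_w(X)$. For $A\subseteq X$, postulate $(K\diamond6)$ gives $r\in c_w\big(X\cap(A\cup\{r\})\big)=c_w(A)$. ∎

Thus, under $(K\diamond6)$, the inputs $t\wedge\neg e$ and $\neg t\wedge\neg e$ cannot both be sure to put the broken cup where it is wanted.

### 4.2 Disjunctive Overlap

We use instead the following postulate, familiar from belief revision [10, 11].

- **(DO)** $(K\diamond\varphi)\cap(K\diamond\psi)\subseteq K\diamond(\varphi\vee\psi)$.

For SCL operators, it amounts to $c_w(A\cup B)\subseteq c_w(A)\cup c_w(B)$ for all $w$, $A$, and $B$.

When every input is accepted in full, (DO) is equivalent to $(K\diamond6)$. For one direction, split $A$ into $A\cap B$ and $A\setminus B$. For the other, intersect $c_w(A\cup B)$ with $A$ and with $B$. Postulate (DO) holds for all KM, CL, and CCL operators, because a minimal element of a union is minimal in each member containing it, and because CCL operators return $\{w\}$ for all non-credible inputs. Unlike $(K\diamond6)$, it leaves room for partial realization, as Proposition 10 will show.

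## 5 Criteria for Partial Realization

A *verdict* over a domain $O$ is a triple $(A,s,r)$, where $\varnothing\ne A\subseteq\mathbb M_O$ and $s,r\in\mathbb M_O$. It states that $s$ realizes more of the input $A$ than $r$ does. For a set $\rhd$ of verdicts, we write $s\rhd_Ar$ when $(A,s,r)$ belongs to it.

**Definition 6 (Criterion).** A criterion is a set $\rhd$ of verdicts, over arbitrary domains, with the following properties.

- **(C1)** If $s\ne r$ are worlds over a domain with one item, then $s\rhd_{\{s\}}r$.
- **(C2)** Sort-preserving bijections between domains preserve $\rhd$.
- **(C3)** Let $s\rhd_Ar$, and let $A'\ne\varnothing$, $s'$, and $r'$ be given over a disjoint domain. If $s'=r'$, or if $s',r'\in A'$, then $ss'\rhd_{A\times A'}rr'$.

Property (C1) prefers the requested state of an item to any other state. Property (C2) makes the names of items immaterial. Property (C3) states that a verdict survives an additional request about other items, provided that the two worlds agree on those items or both fulfil the request.

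No transitivity or completeness is required, and there is no symmetry between different sorts or states. Every set of verdicts *generates* a least criterion containing it. If the three atoms of Example 4 are separate items, then (C1) and (C3) already give $teb\rhd_{[t\wedge\neg e]}\bar teb$.

**Example 7 (Three Criteria).** For a cost assignment $\kappa$, put
$$s\rhd^\kappa_Ar\quad\text{iff}\quad\kappa(A,s)<\kappa(A,r).$$
By (1), this is a criterion.

Now suppose that items are atoms. Every non-empty $A$ has a unique finest factorization as a product [16], whose factors we call its *components*. The *component criterion* prefers $s$ to $r$ if the components violated by $s$ form a proper subset of those violated by $r$. The *implicate criterion* is defined in the same way from prime implicates. Both satisfy (C1) and (C2). They satisfy (C3) because the components, or prime implicates, of $A\times A'$ are those of $A$ together with those of $A'$.

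**Definition 8 (Coherent Criterion).** An SCL update operator *respects* $\rhd$ if $s\rhd_Ar$ never holds with $s\in C_w$ and $r\in c_w(A)$. A criterion is *coherent* if, for every domain and every credible faithful assignment over it, some consistency-preserving SCL update operator based on that assignment satisfies (DO) and respects the criterion.

By Proposition 5(i), the component and implicate criteria can always be respected if (DO) is not required. The next example shows what changes when it is.

**Example 9 (Lamp Scenario).** Four lamps $p_1,\dots,p_4$ share one switch, so that $C_w=\{0000,1111\}$. Let $A_i$ request that lamp $i$ be on and that exactly one of the other three be on. These are its two components. The world $1111$ violates only the second, while $0000$ violates both. Hence, the component criterion demands $c_w(A_i)=\{1111\}$.

Let $B_i$ request that lamp $i$ be off and that exactly two of the others be on. Symmetrically, $c_w(B_i)=\{0000\}$. However, $\bigcup_iA_i$ and $\bigcup_iB_i$ are the same input, namely that exactly two lamps be on. By (DO), this input has no successor. The component criterion is therefore incoherent.

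## 6 Characterization of Coherent Criteria

We first construct operators from costs. We then isolate the obstruction seen in Example 9, and prove that it arises whenever no costs exist.

### 6.1 Cost-Based SCL Update Operators

Fix a cost assignment $\kappa$ and a credible faithful assignment. For a consistent $\varphi$ with $[\varphi]=A$, define
$$\delta_w(A)=\min_{r\in C_w}\kappa(A,r),\qquad[f^\kappa_w(\varphi)]=\{y:\kappa(A,y)\le\delta_w(A)\}.$$
Inconsistent inputs are left unchanged. Thus, the input is dilated just enough to become credible.

**Proposition 10.** *The functions $f_w^\kappa$ define a consistency-preserving SCL update operator that satisfies (DO) and respects $\rhd^\kappa$.*

*Proof.* Properties (F1), (F2), and (F5) are immediate. If $A$ meets $C_w$, then $\delta_w(A)=0$, which gives (F4). Property (F3) follows from (F4) and (F5) for consistent inputs, and is trivial otherwise.

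Let $N(A)$ be the set of worlds in $C_w$ that minimize $\kappa(A,\cdot)$. Then $c_w(A)=\min(N(A),\preceq_w)$, so the operator respects $\rhd^\kappa$. For non-empty $A$ and $B$, equation (1) shows that $N(A\cup B)$ is one of $N(A)$, $N(B)$, and $N(A)\cup N(B)$. In each case, its minimal elements lie in $c_w(A)\cup c_w(B)$. If $A$ or $B$ is empty, (DO) is trivial. ∎

### 6.2 Refutations and Generic Credible Sets

**Definition 11 (Refutation).** A refutation of $\rhd$ on a non-empty $C\subseteq\mathbb M_O$ is a non-empty $U\subseteq\mathbb M_O$ with the following property. For all $x\in U$ and $r\in C$, there are a set $A$ and a world $s\in C$ such that $x\in A\subseteq U$ and $s\rhd_Ar$.

**Lemma 12.** *Let $c$ map each non-empty $A\subseteq\mathbb M_O$ to a non-empty subset of $C$. Suppose that $c(A\cup B)\subseteq c(A)\cup c(B)$ always holds, and that $s\rhd_Ar$ never holds with $s\in C$ and $r\in c(A)$. Then $\rhd$ has no refutation on $C$.*

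*Proof.* Suppose that $U$ is a refutation, and take $r\in c(U)$. For each $x\in U$, let $A_x$ be a set supplied by Definition 11 for $x$ and $r$. Then $U$ is the finite union of the sets $A_x$. Hence $r\in c(A_x)$ for some $x$, although $s\rhd_{A_x}r$ for some $s\in C$. ∎

We shall need credible sets that realize every small pattern, but whose members are far apart.

**Definition 13 (Generic Set).** For $k\ge1$, a set $C\subseteq\mathbb M_O$ is *$k$-generic* if it has the following properties.

- **(G1)** Every assignment of states to at most $k$ items of $O$ extends to a world in $C$.
- **(G2)** For all distinct $q,r\in C$, every sort $\tau$, and all $\alpha,\beta\in S_\tau$, at least $k$ items $o$ of sort $\tau$ satisfy $q(o)=\alpha$ and $r(o)=\beta$.

By (G1), such a set has at least two members. By (G2), each member therefore takes each state of each sort on at least $k$ items.

**Lemma 14.** *Let $O_n$ contain $n$ items of each sort, and let $C_n$ consist of $n$ worlds drawn independently and uniformly from $\mathbb M_{O_n}$. For every fixed $k$, the probability that $C_n$ is $k$-generic tends to $1$ as $n\to\infty$.*

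*Proof.* Let $\sigma=\max_\tau|S_\tau|$, and let $n\ge k$. A union bound over partial assignments shows that (G1) fails with probability at most
$$(1+\sigma|T|n)^k(1-\sigma^{-k})^n.$$
For two draws and fixed $\tau,\alpha,\beta$, the count in (G2) is binomial with $n$ trials and success probability at least $\sigma^{-2}$. Hence, (G2) fails with probability at most
$$n^2|T|\sigma^2\cdot kn^k(1-\sigma^{-2})^{n-k}.$$
Both bounds tend to $0$. ∎

### 6.3 The Representation Theorem

We can now state the main result.

**Theorem 15.** *A criterion $\rhd$ is coherent iff there is a cost assignment $\kappa$ such that, over every domain,*
$$s\rhd_Ar\quad\text{implies}\quad\kappa(A,s)<\kappa(A,r).$$
*Moreover, the following hold.*

*(i) If $\rhd$ is coherent and generated by finitely many verdicts, then $\kappa$ can be chosen with positive integer values.*

*(ii) If no such $\kappa$ exists, then, for some $k$, the criterion has a refutation on every $k$-generic set. In particular, with probability tending to $1$, no consistency-preserving SCL update operator having the set $C_n$ of Lemma 14 as a credible set satisfies (DO) and respects $\rhd$.*

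*Proof.* **Right-to-left implication.** An operator that respects $\rhd^\kappa$ respects every subset of it. Hence, Proposition 10 shows that $\rhd$ is coherent.

**Left-to-right implication.** For an arbitrary $\lambda\in\mathbb R^\Theta$, put $\lambda(A,r)=\min_{x\in A}\langle\lambda,\pi(x,r)\rangle$. Say that $\lambda$ *fits* a set $V$ of verdicts if $\lambda(A,s)<\lambda(A,r)$ for all $(A,s,r)\in V$. The core of the proof is the following claim.

*Claim.* If some finite $V\subseteq{\rhd}$ is fitted by no $\lambda\in\mathbb R^\Theta$, then there is a $k$ such that $\rhd$ has a refutation on every $k$-generic set.

Fix such a $V$, and let $m\ge1$ be the largest size of a domain occurring in it.

**Construct a Set of Profiles.** For each $(A_0,s_0,r_0)\in V$ and each $x_0\in A_0$, form the set
$$\big\{\pi(y,q)-\pi(x_0,r_0):\ y\in A_0,\ q\in\{r_0,s_0\}\big\}.$$
Let $\mathcal D$ be the family of these sets.

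Given $\lambda$, choose a verdict in $V$ with $\lambda(A_0,s_0)\ge\lambda(A_0,r_0)$, and choose $x_0\in A_0$ attaining $\lambda(A_0,r_0)$. For all $y\in A_0$ and $q\in\{r_0,s_0\}$, we have
$$\langle\lambda,\pi(y,q)\rangle\ge\lambda(A_0,q)\ge\lambda(A_0,r_0)=\langle\lambda,\pi(x_0,r_0)\rangle.$$
Thus, Lemma 2 applies to $\mathcal D$ and yields a set $W$. Its conclusion is invariant under translation, so we may assume that every coordinate of every member of $W$ is at least $m$.

Consequently, for every $u\in W$, there are $(A_0,s_0,r_0)\in V$ and $x_0\in A_0$ such that
$$u-\pi(x_0,r_0)+\pi(y,q)\in W\qquad\text{for all }y\in A_0\text{ and }q\in\{r_0,s_0\}.\tag{2}$$
Put
$$L=1+\max_{u\in W}\|u\|,\qquad k=2L,\qquad W^+=W\cup\{u+\mathbf 1_\theta:u\in W,\ \theta\in\Theta\}.$$
Note that $L>m$, and that $\|v\|\le L$ for all $v\in W^+$.

**Construct the Input.** Let $C\subseteq\mathbb M_O$ be $k$-generic, and define
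$$U=\{x\in\mathbb M_O:\ \pi(x,q)\in W^+\text{ for some }q\in C\}.$$
To see that $U$ is non-empty, take $q\in C$ and $u\in W$. The world $q$ takes each state on at least $k>\|u\|$ items. We can therefore alter it on $\|u\|$ items to obtain a world $x$ with $\pi(x,q)=u$.

Next, we show that
$$\text{for all }x\in U\text{ and }r\in C,\text{ some }u\in W\text{ satisfies }u\le\pi(x,r).\tag{3}$$
Choose $q\in C$ with $\pi(x,q)\in W^+$. If $r=q$, the assertion is immediate. Otherwise, (G2) shows that every coordinate of $\pi(q,r)$ is at least $2L$. Since $x$ differs from $q$ on at most $L$ items, every coordinate of $\pi(x,r)$ is at least $L$, and any $u\in W$ will do.

**Verify that $U$ Is a Refutation.** Fix $x\in U$ and $r\in C$. There are two cases.

*Case 1: the profile $u=\pi(x,r)$ belongs to $W$.* Choose $(A_0,s_0,r_0)$ and $x_0$ as in (2).

For every sort, every pair of states occurs as $(x(o),r(o))$ on at least $m$ items of that sort. For distinct states, this holds because every coordinate of $u$ is at least $m$. For equal states, it holds because $r$ takes the state on at least $2L$ items, while $x$ differs from $r$ on fewer than $L$ items. By (C2), we may therefore identify the domain of the chosen verdict with a set $B\subseteq O$ on which $x_B=x_0$ and $r_B=r_0$.

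Let $E$ consist of the items outside $B$ on which $x$ and $r$ differ, and let $R=O\setminus(B\cup E)$. Then
$$\pi(x_E,r_E)=u-\pi(x_0,r_0),\qquad x_R=r_R.$$
Since $|B\cup E|\le m+\|u\|<k$, property (G1) provides an $s\in C$ with $s_B=s_0$ and $s_E=r_E$. Put
$$A=A_0\times\{x_E\}\times\{r_R,s_R\}.$$
Then $x\in A$. Applying (C3) first to $E$, where $s$ and $r$ agree, and then to $R$, where both fulfil the request, gives $s\rhd_Ar$.

Finally, let $y\in A$. If $y_R=r_R$, then
$$\pi(y,r)=\pi(y_B,r_0)+u-\pi(x_0,r_0).$$
If $y_R=s_R$, then
$$\pi(y,s)=\pi(y_B,s_0)+u-\pi(x_0,r_0).$$
By (2), the displayed profile belongs to $W$ in either case. Hence $A\subseteq U$.

*Case 2: the profile $\pi(x,r)$ does not belong to $W$.* By (3), some $u\in W$ satisfies $u\le\pi(x,r)$ and $u\neq\pi(x,r)$. Choose a set $E$ of $\|u\|$ items with $\pi(x_E,r_E)=u$. Choose also an item $o\notin E$ on which $x$ and $r$ differ, and let $\theta$ be the type of this mismatch. Let $R=O\setminus(E\cup\{o\})$.

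By (G1), there is an $s\in C$ with $s(o)=x(o)$ and $s_E=r_E$. Put
$$A=\{x_{\{o\}}\}\times\{x_E\}\times\{x_R,r_R,s_R\}.$$
Then $x\in A$, and (C1) followed by two applications of (C3) gives $s\rhd_Ar$.

Let $y\in A$ be different from $x$. Either $y_R=r_R$, in which case $\pi(y,r)=u+\mathbf 1_\theta$, or $y_R=s_R$, in which case $\pi(y,s)=u$. Both profiles belong to $W^+$, so $A\subseteq U$. This proves the Claim.

**Obtain the Cost Assignment.** Suppose that no $\kappa$ as in the theorem exists. Consider the first-order theory of totally ordered abelian groups, with a constant $\kappa(\theta)$ for each $\theta\in\Theta$. For each verdict $(A,s,r)$ of $\rhd$, add the sentence
$$\bigvee_{y\in A}\ \bigwedge_{x\in A}\ \kappa(y,s)<\kappa(x,r).$$
The sentences arising from (C1) state that all the constants are positive. A model would thus provide the required cost assignment, so the theory has no model. By compactness, some finite $V\subseteq{\rhd}$ is fitted by no real vector. The Claim, together with Lemmas 12 and 14, now gives (ii).

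In particular, $\rhd$ has a refutation on some set $C$. Choose $w\in C$, and take any credible faithful assignment with $C_w=C$. Lemma 12, applied to $c_w$, shows that $\rhd$ is not coherent. This proves the left-to-right implication.

For (i), let a finite set $V$ generate the coherent criterion $\rhd$. Add to $V$ one verdict of the form (C1) for each mismatch type. By the Claim and the preceding paragraph, some real $\lambda$ fits $V$, and all its coordinates are positive. Fitting $V$ is an open condition that is invariant under positive scaling, so we may take $\lambda$ to be integral. The criterion $\rhd^\lambda$ contains $V$, and hence contains $\rhd$. ∎

The obstruction involves a single source world and makes no use of its preorder. By Lemma 12, it applies to every rule that returns a non-empty set of credible worlds for each consistent input, whether or not that rule is an SCL update operator.

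## 7 Special Classes of Criteria

We now apply Theorem 15 to maximal, neutral, and finitely generated criteria.

### 7.1 Maximal Coherent Criteria

Call a cost assignment *strict* if distinct profiles have distinct total costs.

**Corollary 16.** *Every coherent criterion is contained in $\rhd^\kappa$ for some strict $\kappa$. These are exactly the inclusion-maximal coherent criteria.*

*Proof.* Let $\kappa_0$, with values in $\mathbb G$, be supplied by Theorem 15. Order $\mathbb G\times\mathbb Z^\Theta$ lexicographically, and put $\kappa(\theta)=(\kappa_0(\theta),\mathbf 1_\theta)$. This assignment is strict. Projection onto $\mathbb G$ commutes with minima, so ${\rhd^{\kappa_0}}\subseteq{\rhd^\kappa}$.

It remains to show that ${\rhd^\kappa}\subseteq{\rhd^{\kappa'}}$ forces equality when $\kappa$ is strict. Any two distinct profiles can be realized as $\pi(x,s)$ and $\pi(x,r)$, by placing their mismatches on disjoint sets of items. The verdicts for the inputs $\{x\}$ then show that $\kappa'$ orders all profiles exactly as $\kappa$ does. Hence, the two criteria coincide. ∎

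### 7.2 Neutral Criteria

In this subsection, there is one sort with one attribute, so all atoms are interchangeable. A criterion is *neutral* if it is also invariant under replacing any atom by its negation. Let $d(A,r)$ be the least Hamming distance from $r$ to a member of $A$.

**Corollary 17.** *A neutral criterion is coherent iff $s\rhd_Ar$ always implies $d(A,s)<d(A,r)$.*

*Proof.* Sufficiency follows by taking unit costs. Conversely, let $\kappa$ be supplied by Theorem 15, and let $\varepsilon$ be the smaller of its two values. Suppose that $s\rhd_Ar$, and choose $x\in A$ at Hamming distance $d(A,r)$ from $r$. By negating atoms, we can arrange that every mismatch between $x$ and $r$ has cost $\varepsilon$. This preserves the verdict and all Hamming distances. Then
$$d(A,s)\,\varepsilon\le\kappa(A,s)<\kappa(A,r)\le d(A,r)\,\varepsilon,$$
and so $d(A,s)<d(A,r)$. ∎

Thus, Dalal's ordering is the greatest coherent neutral criterion, although nothing in the definition of coherence refers to counting.

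For instance, the implicate criterion is incoherent. Given the input $(p\vee q)\wedge(p\vee q')$, it prefers the world in which only $q$ holds to the world in which no atom holds. Both worlds are at distance $1$ from the input.

We can also determine exactly when the paradox of Example 9 can be avoided. Let $\Gamma$ be a family of non-empty, non-tautological propositions, each having a single component over its own domain. Assume that $\Gamma$ contains the literals and is closed under renaming and negating atoms. Let $\rhd^\Gamma$ be generated by the verdicts of the component criterion on products of members of $\Gamma$.

**Corollary 18.** *The criterion $\rhd^\Gamma$ is coherent iff $d(X,r)\le1$ for every $X\in\Gamma$ and every world $r$ over the domain of $X$.*

*Proof.* The criterion is neutral, because its generators and the rules (C1)–(C3) are invariant under negating atoms. If the condition holds, the distance to a product of members of $\Gamma$ equals the number of violated components. The criterion given by unit costs then contains all the generators, and hence contains $\rhd^\Gamma$.

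If the condition fails, a shortest path to some $X\in\Gamma$ contains worlds $v$ and $v'$ with $d(X,v)=2$ and $d(X,v')=1$. Let $p$ be a fresh atom, and let $A=X\times[p]$. The world $vp$ violates only $X$, whereas $v'\bar p$ violates both components. Yet both are at distance $2$ from $A$, so Corollary 17 shows that $\rhd^\Gamma$ is incoherent. ∎

Clauses and parity constraints on disjoint sets of atoms can therefore always be realized maximally under (DO). The constraint "exactly one of three" cannot be added to them.

### 7.3 Finitely Generated Criteria

Although coherence quantifies over all domains and all credible faithful assignments, it is decidable for finitely generated criteria.

**Corollary 19.** *Given the sorts and finitely many verdicts, with inputs listed by their worlds, deciding whether the generated criterion is coherent is NP-complete. Hardness holds even for one-attribute sorts and verdicts over nine atoms.*

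*Proof.* For membership, guess a world $y\in A$ for each given verdict $(A,s,r)$. Then test the feasibility of the linear inequalities
$$\lambda_\theta\ge1,\qquad\langle\lambda,\pi(y,s)\rangle+1\le\langle\lambda,\pi(x,r)\rangle\quad(x\in A),$$
using only the mismatch types that occur in the data. By Theorem 15, some guess succeeds iff the criterion is coherent.

For hardness, take a 3-CNF formula. For each of its variables $z$, introduce one-attribute sorts $\tau_z$ and $\tau_{\neg z}$. For a literal $\ell$, write $\omega(\ell)$ for the cost of requesting true and obtaining false at an atom of sort $\tau_\ell$.

For each clause $\ell_1\vee\ell_2\vee\ell_3$, take distinct atoms $p_j$ of sort $\tau_{\ell_j}$ and $q_j,q'_j$ of sort $\tau_{\neg\ell_j}$, for $j=1,2,3$. Put
$$A=\Big[\bigwedge_{j=1}^3\big(q_j\vee(p_j\wedge q_j')\big)\Big].$$
Let $r$ make all nine atoms false, let $s$ make exactly the three atoms $q'_j$ true, and include the verdict $(A,s,r)$. For every cost assignment,
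$$\kappa(A,r)=\sum_j\omega(\neg\ell_j),\qquad\kappa(A,s)=\sum_j\min\{\omega(\neg\ell_j),\omega(\ell_j)\}.$$
Hence $\kappa(A,s)<\kappa(A,r)$ iff $\omega(\ell_j)<\omega(\neg\ell_j)$ for some $j$.

If costs satisfy all these conditions, then making $z$ true exactly when $\omega(z)<\omega(\neg z)$ satisfies the formula. Conversely, given a satisfying assignment, let $\omega$ be $1$ on true literals and $2$ on false ones, and give all other mismatch types cost $1$. Theorem 15 completes the reduction. ∎

## 8 Axiomatic Characterization of Cost-Based Proxies

Theorem 15 is stated as an inclusion because a criterion may leave comparisons undecided. If proxies are chosen by one rule across all credible sets and signatures, further postulates give an exact representation.

A *policy* $F$ assigns a non-empty set $F(A,C)\subseteq C$ to all non-empty $A,C\subseteq\mathbb M_O$, for every domain $O$. This set is read as the credible part of the proxy for $A$ when the credible set is $C$. Consider the following postulates.

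- **(P1)** If $A\cap C\ne\varnothing$, then $F(A,C)=A\cap C$.
- **(P2)** $F(A\cup B,C)\subseteq F(A,C)\cup F(B,C)$.
- **(P3)** If $D\subseteq C$ and $F(A,C)\cap D\ne\varnothing$, then $F(A,D)=F(A,C)\cap D$.
- **(P4)** $F$ commutes with sort-preserving bijections between domains.
- **(P5)** $F(A\times A',C\times C')=F(A,C)\times F(A',C')$ over disjoint domains.

Postulates (P1) and (P2) correspond to (F4) and (DO). Postulate (P3) states that tightening the credibility restriction retains exactly the surviving choices, if there are any. Postulate (P5) requires tasks that are both logically and physically independent to be handled separately.

**Theorem 20.** *A policy satisfies (P1)–(P5) iff there is a cost assignment $\kappa$ such that, over every domain,*
$$F(A,C)=\{r\in C:\ \kappa(A,r)\le\kappa(A,s)\text{ for all }s\in C\}.$$

*Proof.* **Right-to-left implication.** Postulate (P1) holds because $\kappa(A,r)=0$ iff $r\in A$. Postulates (P2) and (P5) follow from (1). Postulate (P3) holds for the minimizers of any function, and (P4) holds because renaming preserves profiles.

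**Left-to-right implication.** Put $s\unrhd_Ar$ if $s\in F(A,\{s,r\})$, and $s\rhd_Ar$ if $r\notin F(A,\{s,r\})$. For $r\in C$, we have
$$r\in F(A,C)\quad\text{iff}\quad\text{no }s\in C\text{ satisfies }s\rhd_Ar.\tag{4}$$
Both directions follow from (P3) with $D=\{s,r\}$, where, if $r\notin F(A,C)$, we take $s\in F(A,C)$.

**Obtain a Criterion.** Suppose that $s\unrhd_Ar$ and $s'\unrhd_{A'}r'$ over disjoint domains. By (P5) and (P3),
$$F(A\times A',\{ss',rr'\})=\big(F(A,\{s,r\})\times F(A',\{s',r'\})\big)\cap\{ss',rr'\}.\tag{5}$$
Thus $ss'\unrhd_{A\times A'}rr'$, and this comparison is strict iff one of the two given comparisons is strict.

If $s'=r'$, or if $s',r'\in A'$, then $s'\unrhd_{A'}r'$, using (P1) in the latter case. Hence (5) gives (C3). Properties (C1) and (C2) follow from (P1) and (P4), so $\rhd$ is a criterion.

By (P2), (4), and Lemma 12, this criterion has no refutation on any set. Theorem 15(ii) and Lemma 14 therefore provide a cost assignment $\kappa_0$, with values in a group $\mathbb G$, such that ${\rhd}\subseteq{\rhd^{\kappa_0}}$.

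**Account for Ties.** Define the *gap* of a triple $(A,s,r)$ to be $\kappa_0(A,r)-\kappa_0(A,s)$. Call the triple a *tie* if $F(A,\{s,r\})=\{s,r\}$, and let $\Delta$ be the set of gaps of ties.

By (P4), any two triples can be placed on disjoint domains, and by (1), the gap of their product is the sum of their gaps. By (5), a product of ties is a tie. Since $\Delta$ also contains $0$ and is closed under negation, it is a subgroup of $\mathbb G$.

Again by (5), the product of a verdict of $\rhd$ with a tie is a verdict of $\rhd$. Consequently, the gap $g$ of any verdict of $\rhd$ satisfies $g+\delta>0$ for all $\delta\in\Delta$. Therefore, $g$ exceeds every member of the convex subgroup
$$H=\{h\in\mathbb G:\ |h|\le\delta\text{ for some }\delta\in\Delta\}.$$

The quotient of a totally ordered abelian group by a convex subgroup is totally ordered, and the quotient map is order-preserving [6]. The map $\mathbb G\to\mathbb G/H$ thus commutes with sums and minima. It sends gaps of ties to $0$, and gaps of verdicts of $\rhd$ to positive elements. Let $\kappa$ be the image of $\kappa_0$. Its values are positive, since each $\kappa_0(\theta)$ is the gap of a verdict of the form (C1).

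For a given input, any two worlds are either tied or related by $\rhd$ in one direction. Hence $s\rhd_Ar$ iff $\kappa(A,s)<\kappa(A,r)$, and (4) gives the required representation. ∎

Theorem 20 can also be read as a result on belief revision, with $A$ representing the prior beliefs and $C$ the new information. It then characterizes additive distance-based revision without a loop condition. For families of operators satisfying (P1)–(P4), it gives a converse to the factorization result of [9]. This does not conflict with [2], since (P4) and (P5) relate operators over different signatures.

## 9 Conclusion

SCL belief update leaves open which part of an unrealizable input is accepted. We have shown that reasoning by cases sharply limits the general answers. A criterion satisfying (C1)–(C3) can be respected under every credibility restriction exactly when its comparisons agree with one additive cost. In that case, a cost-based dilation supplies suitable proxies at every source world. Within these assumptions, every coherent criterion can thus be implemented by additive optimization of the kind used in partial-satisfaction planning, while the natural criteria based on components and prime implicates are incoherent.

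Three questions remain open. The first is which further criteria become admissible when credible sets are restricted, for example to those definable by Horn or 2-CNF sentences, where our generic sets need not be available. The second concerns verdicts that refer to the source world, and so can weigh the realization of the input against the effort of the transition. The third is whether a similar theorem holds for relational signatures, in which an atom may concern several items at once.
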